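\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\aal}{\bar\alpha}
\newcommand{\asi}{\bar\Sigma}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\vol}{vol}

\title{Linear processes on large symmetric networks:\\ a short derivation of the critical power laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the power-law relaxation that Mastromatteo, Bacry and Muzy found in critical high-dimensional VAR and Hawkes processes with symmetric, factorizable interactions and homogeneous noise. Suppose that a fraction $\sim A\epsilon^s$ of the limiting spectrum lies within $\epsilon$ of the instability point, with $s>1$, and that the normalized trace of the resolvent at that point converges to its limiting-spectrum value. Then the mean autocorrelation of the increments decays as $\tau^{1-s}$, with an explicit constant, for every non-negative kernel having a moment of integer order $k>s-1$. The proof is one rescaling followed by integration by parts. We verify the hypotheses for lattices and, in probability, for the critical Gaussian Orthogonal Ensemble conditioned on stability. A finite first moment suffices for $s<2$, as originally claimed. We show that for $s\ge2$ it does not.
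\end{abstract}

\section{Introduction}

A large system of linearly coupled units can remember its past far longer than any single unit does. Mastromatteo, Bacry and Muzy~\cite{MBM} quantified this for vector autoregressive (VAR) and Hawkes processes with kernel $\alpha\,\phi(\tau)$, where $\alpha$ is an $N\times N$ matrix and $\phi$ a short-range function. Their main result, which is not set out as a formal theorem, concerns the limit $N\to\infty$ when the real spectrum of $\alpha$ reaches the instability point $1$. The mean autocorrelation then decays as a power of the lag, with an exponent fixed by the edge of the spectrum and not by $\phi$. They obtain $\tau^{1-D/2}$ on lattices of dimension $D>2$, divergence for $D\le2$, $\tau^{-(1-\gamma)/\gamma}$ on long-range chains, and $\tau^{-1/2}$ for the Gaussian Orthogonal Ensemble (GOE).

The result and our proof are related to several lines of work:
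\begin{itemize}
\item Long memory from a mixture of short-memory modes is the aggregation mechanism of Robinson and Granger~\cite{Rob,Gra}; see~\cite{LPPS} for a survey.
\item For random first-order differential equations, the link between spectral edge and decay exponent appears in~\cite{EKR,CB,McC}. A recent derivation for block-GOE networks uses hypergeometric and Bessel functions and takes $N\to\infty$ before the critical limit~\cite{GH}.
\item Jaisson and Rosenbaum~\cite{JR} rescale the frequency to show that the resolvent of a nearly unstable scalar Hawkes process becomes exponential. We borrow this rescaling. What we add is that their type of bound survives differentiation.
\item Sums of inverse distances to the GOE edge have been estimated sharply using eigenvalue rigidity and loop equations~\cite{LS}. We need only one loop equation, that is, one integration by parts in the eigenvalue density, as in~\cite{Joh}.
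\end{itemize}

Our treatment differs from that of~\cite{MBM} on three points.

{\bf Relaxation.} In~\cite{MBM} the exponential kernel is solved by residues, spectral densities are computed, and other kernels are reached by dropping an $o(\omega)$ term without an estimate. We treat all kernels at once with a single scalar lemma. No explicit solution, contour integral or density of states is needed.

{\bf Stability.} For the GOE, \cite{MBM} appeals to large deviation theory to replace the conditioned spectrum by the semicircle. This does not control the unbounded factor $1/(1-\lambda)$ in the correlation. We control it by noting that the loop equation at the critical point is a perfect square. The only random matrix results we quote are the joint eigenvalue density, Wigner's law and the Tracy--Widom law, all of which~\cite{MBM} also uses.

{\bf Scope.} Two statements of~\cite{MBM} are false if read literally, and we prove corrected forms. First, a finite first moment of $\phi$ is claimed to suffice in all cases. It does for the GOE, for $D=3$ and for $1/2<\gamma<1$. For $D\ge4$ and for $\gamma\le1/2$ we give a counterexample, and we prove the power law under a higher moment. Second, the GOE law is stated for an ensemble average that is infinite at every $N$. We prove it in probability. Throughout, correlations are those of increments over bins of any fixed width. The unbinned case is covered under a boundedness condition on $\phi$.

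Section~\ref{sec:gen} states and proves the general theorem. Sections~\ref{sec:det} and~\ref{sec:goe} apply it to lattices and to the GOE, and Section~\ref{sec:end} concludes. The appendices are not used in these proofs. Appendix~\ref{app:counter} contains the counterexample. Appendix~\ref{app:exact} rederives the finite-$N$ eigenvector averages of~\cite{MBM} without Weingarten calculus.

\section{Factorizable systems in continuous time}
\label{sec:gen}

\subsection{Definition}

Let $X(t)=\{X_i(t)\}_{i=1}^N$ be a continuous-time VAR or Hawkes process with stationary increments and kernel $\alpha\,\phi(\tau)$. Write $\hat\phi(\omega)=\int e^{-i\omega\tau}\phi(\tau)\,d\tau$. In both models the covariance of $dX$ has Fourier transform
\begin{equation}
\label{eq:spec}
\hat c(\omega)=\hat\Psi^\star(\omega)\,\Sigma\,\hat\Psi^T(\omega),
\qquad \hat\Psi(\omega)=(\id-\hat\phi(\omega)\alpha)^{-1},
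\end{equation}
where $\star$ is complex conjugation. For the VAR model this is the spectrum of filtered white noise of covariance $\Sigma$. For the Hawkes process it is the formula of~\cite{Haw}, with $\Sigma$ the diagonal matrix of mean intensities. We assume the following.
\begin{itemize}
\item {\bf (H1) Stability.} The matrix $\alpha$ is real symmetric, with eigenvalues $\lambda_a\in(-1,1)$.
\item {\bf (H2) Homogeneity.} $\Sigma=\asi\,\id$, with $\asi>0$ fixed.
\item {\bf (H3) Short range.} The kernel $\phi$ is a probability density on $\mathbb R^+$, with mean $1/\beta$ and a finite moment of integer order $k\ge1$.
\end{itemize}
Symmetry amounts to the unitary diagonalization and real spectrum with which~\cite{MBM} studies criticality. In the Hawkes case, $\asi$ is held fixed by adjusting the baseline intensity. Below, $C$ and $\kappa$ are positive constants, and $\sim$ means that the ratio tends to one.

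Describe the spectrum by the distances $x_a=1-\lambda_a\in(0,2)$, and set
\[
\rho_N=\frac1N\sum_a\delta_{x_a},\qquad
T_N=\int\frac{\rho_N(dx)}{x}=\frac1N\tr(\id-\alpha)^{-1}.
\]
Fix a bin width $h>0$. The mean autocorrelation at lag $\tau>0$ is
\[
\bar c_N(\tau)=\frac1{Nh^2}\sum_i\operatorname{Cov}\big(X_i(h)-X_i(0),\,X_i(\tau+h)-X_i(\tau)\big).
\]
Binning multiplies the spectrum by $w(\omega)=2(1-\cos h\omega)/(h\omega)^2$. The trace of~\eqref{eq:spec} therefore gives
\begin{equation}
\label{eq:modes}
\bar c_N(\tau)=\asi\int f(x,\tau)\,\frac{\rho_N(dx)}x ,
\end{equation}
where
\[
f(x,\tau)=\frac x{2\pi}\int e^{i\omega\tau}g_x(\omega)\,d\omega,
\qquad
g_x(\omega)=\frac{w(\omega)}{|1-(1-x)\hat\phi(\omega)|^2}.
\]
By $h=0$ we mean the unbinned correlation $\bar c_N(\tau)=N^{-1}\sum_ic_{ii}(\tau)$, for $\tau>0$.

\subsection{Criticality}

\begin{theorem}
Assume {\rm(H1)--(H3)}. Let $h>0$, or let $h=0$ and $(1+\tau)^k\phi(\tau)$ be bounded. Suppose that $\rho_N\to\rho$ weakly on $[0,2]$, and put $T=\int\rho(dx)/x\in(0,\infty]$.
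\begin{itemize}
\item[\rm(a)] If $T=\infty$, then $\bar c_N(\tau)\to\infty$ for every $\tau>0$.
\item[\rm(b)] If $T_N\to T<\infty$, then $\bar c_N(\tau)$ has a finite limit $\bar c(\tau)$, which depends on the matrices only through $\rho$.
\item[\rm(c)] If, in case {\rm(b)}, $\rho([0,\epsilon])\sim A\epsilon^s$ as $\epsilon\to0$, with $A>0$ and $1<s<k+1$, then
\begin{equation}
\label{eq:main}
\bar c(\tau)\sim\frac{\beta\asi}2\,A\,s\,\Gamma(s-1)\,(\beta\tau)^{1-s}
\qquad(\tau\to\infty).
\end{equation}
In particular the memory $\int^\infty\bar c(\tau)\,d\tau$ is infinite exactly when $s\le2$.
\end{itemize}
\end{theorem}

An edge with exponent $s\le1$ has $T=\infty$ and falls under (a). The proof rests on the fact that every slow mode is nearly exponential.

\begin{lemma}
The function $f(x,\tau)$ is continuous in $x\in(0,2]$, and
\begin{equation}
\label{eq:lemma}
|f(x,\tau)|\le\frac C{(1+x\tau)^k},
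\qquad
\lim_{x\to0}\ \sup_{\tau>0}\Big|f(x,\tau)-\frac\beta2e^{-\beta x\tau}\Big|=0 .
\end{equation}
\end{lemma}

\begin{proof}[Proof for $h>0$]
Let $d=1-(1-x)\hat\phi(\omega)$, for $(x,\omega)\in[0,2]\times\mathbb R$. Near the origin, $d=x+i\omega/\beta+o(|\omega|)$. There is no other zero, because $|\hat\phi(\omega)|<1$ for $\omega\ne0$. Also $d\to1$ uniformly in $x$ as $|\omega|\to\infty$. Hence
\[
|d|\ge\kappa\,\big(x+\min(|\omega|,1)\big).
\]
The first $k$ derivatives of $\hat\phi$ are bounded and continuous, so each $\omega$-derivative of $|d|^{-2}$ costs at most a factor $C/|d|$. The function $w$ and its derivatives are $O((1+|\omega|)^{-2})$. Thus, for $0\le j\le k$,
\begin{equation}
\label{eq:deriv}
|g_x^{(j)}(\omega)|\le\frac C{|d|^{2+j}(1+|\omega|)^2}\le\frac C{x^j(x+|\omega|)^2}.
\end{equation}
Continuity of $f$ follows by dominated convergence. Now put $G_x(v)=x^2g_x(xv)$, so that
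\[
f(x,\tau)=\frac1{2\pi}\int e^{ivx\tau}G_x(v)\,dv .
\]
The bound~\eqref{eq:deriv} reads $|G_x^{(j)}(v)|\le C(1+|v|)^{-2}$. The expansion of $d$ gives $G_x(v)\to G_0(v)=(1+v^2/\beta^2)^{-1}$ as $x\to0$. Consequently
\begin{equation}
\label{eq:L1}
\|G_x^{(j)}\|_{L^1}\le C\quad(0\le j\le k),\qquad\|G_x-G_0\|_{L^1}\to0 .
\end{equation}
The first fact gives $|f|\le C$ and, after $k$ integrations by parts, $|f|\le C(x\tau)^{-k}$. The second gives the limit in~\eqref{eq:lemma}, since $G_0$ is the Fourier transform of $\frac\beta2e^{-\beta|t|}$.
\end{proof}

\begin{proof}[Proof of the theorem for $h>0$]
Fix $\tau$. By the lemma, $f(\cdot,\tau)$ extends continuously to $[0,2]$, with value $\beta/2$ at $0$.

(a) It follows that $f(x,\tau)/x\ge\beta/(4x)-C_\tau$, and so
\begin{equation}
\label{eq:lower}
\bar c_N(\tau)\ge\asi\,(\beta T_N/4-C_\tau).
\end{equation}
Testing $\rho_N$ against $\min(1/x,M)$ and letting $M\to\infty$ gives $\liminf T_N\ge T=\infty$.

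(b) The measures $\rho_N(dx)/x$ converge to $\rho(dx)/x$ when tested against constants, and also against continuous functions that vanish near $0$. Sums of such functions are dense in $C[0,2]$, and the total masses are bounded. So~\eqref{eq:modes} converges to $\bar c(\tau)=\asi\int f(x,\tau)\rho(dx)/x$.

(c) Let $x(u)$, $0<u<1$, be the quantile function of $\rho$. It is non-decreasing and $x(u)\sim(u/A)^{1/s}$ as $u\to0$, so $x(u)\ge\kappa u^{1/s}$ throughout. With $y_\tau(u)=\tau\,x(u\tau^{-s})$ we have
\[
\tau^{s-1}\bar c(\tau)=\asi\int_0^{\tau^s}\frac{f(y_\tau(u)/\tau,\tau)}{y_\tau(u)}\,du .
\]
By the lemma the integrand is bounded in modulus by $Cu^{-1/s}(1+u^{1/s})^{-k}$. This is integrable on $(0,\infty)$ because $1<s<k+1$. As $\tau\to\infty$, the integrand tends to $\beta e^{-\beta y}/(2y)$ with $y=(u/A)^{1/s}$. By dominated convergence,
\[
\tau^{s-1}\bar c(\tau)\longrightarrow\frac{\beta\asi}2\,As\int_0^\infty y^{s-2}e^{-\beta y}\,dy ,
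\]
which is~\eqref{eq:main}.
\end{proof}

{\bf The case $h=0$.} Write $|1-z|^{-2}=1+2\re z+R(z)$, with $z=(1-x)\hat\phi(\omega)$. For $\tau>0$, the first two terms contribute $\asi\,\phi(\tau)\int(1-x)\rho_N(dx)$ to $\bar c_N(\tau)$. This converges and is $O(\tau^{-k})$, so it affects none of (a)--(c). The rest is~\eqref{eq:modes} with $g_x=R(z)$.

For $|\omega|\le1$, the final bound in~\eqref{eq:deriv} still holds. For $|\omega|>1$, the point $z$ stays away from $1$. Since $R$ and its gradient vanish at $0$, the chain rule gives $|g_x^{(j)}|\le C\sum_{l\le k}|\hat\phi^{(l)}|^2$ there. This is integrable by Plancherel's theorem, because $\tau^l\phi\in L^1\cap L^\infty$. The region $|v|>1/x$ thus contributes $O(x)$ to $\|G_x^{(j)}\|_{L^1}$. So $f$ is continuous and~\eqref{eq:L1} holds, and both proofs continue unchanged. \qed

{\bf Other kernels and spectra.} For $\phi(\tau)=\beta e^{-\beta\tau}$ one has $|d|^{-2}=1+\beta^2(1-x^2)/(\beta^2x^2+\omega^2)$. Each unbinned mode is then exactly $\beta(1-x^2)e^{-\beta x\tau}/(2x)$, as in~\cite{MBM}, and a gap between the spectrum and $1$ gives exponential decay. For a general kernel, a gap gives $O(\tau^{-k})$ by~\eqref{eq:lemma}. Finally, the proof also applies to~\eqref{eq:modes} for a signed kernel with $\hat\phi(0)=1$ and $\int(1+\tau)^k|\phi|<\infty$, provided that its mean is positive and $d$ vanishes only at the origin.

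\section{The deterministic case}
\label{sec:det}

\subsection{Criticality of a periodic network}

Let $J$ be a symmetric probability distribution on $\mathbb Z^D$ whose support generates $\mathbb Z^D$, so that the network is connected. On the torus with $N=L^D$ sites, take $\alpha_{ij}=\aal\sum_{n\in\mathbb Z^D}J_{i-j+Ln}$ with $0<\aal<1$. The eigenvalues are $\aal\hat J(q_a)$, where $\hat J(q)=\sum_nJ_n\cos(n\cdot q)$ and $q_a=2\pi a/L$. Suppose that
\[
1-\hat J(q)\sim Q(q)\qquad(q\to0),
\]
where $Q$ is continuous, positive away from $0$, and homogeneous of degree $\gamma>0$.

\begin{corollary}
Let $\asi$, $\phi$ and $h$ be as in the theorem, and let $L\to\infty$ and $\aal\to1$. If $D\le\gamma$, then $\bar c_N(\tau)\to\infty$. If $D>\gamma$ and $N(1-\aal)\to\infty$, then $\bar c_N(\tau)\to\bar c(\tau)$. If also $k>D/\gamma-1$, then~\eqref{eq:main} holds with
\[
s=D/\gamma,\qquad A=(2\pi)^{-D}\vol\{Q\le1\}.
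\]
\end{corollary}

\begin{proof}
By Riemann sums, $\rho$ is the law of $1-\hat J(q)$ for $q$ uniform on $[-\pi,\pi]^D$. By connectedness, $1-\hat J$ vanishes there only at $0$. Hence $1-\hat J(q)\ge\kappa|q|^\gamma$. Moreover, for each $\delta>0$ and small $\epsilon$, the set $\{1-\hat J\le\epsilon\}$ lies between the two sets $\{Q\le(1\pm\delta)\epsilon\}$. Homogeneity gives $\rho([0,\epsilon])\sim A\epsilon^{D/\gamma}$.

It remains to check that $T_N\to T$ when $D>\gamma$. The mode $a=0$ contributes $1/(N(1-\aal))\to0$. The other modes contribute the torus average of a step function, equal to $1/(1-\aal\hat J(q_a))$ on the cell centered at $q_a\ne0$ and to zero on the central cell. It converges almost everywhere to $1/(1-\hat J)$. Since $1-\aal\hat J\ge\aal(1-\hat J)$, it is bounded by the integrable function $C|q|^{-\gamma}$.
\end{proof}

Letting $L$ grow fast enough covers the iterated limit, with $L\to\infty$ first and $\aal\to1$ second.

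\subsection{Parabolic and non-parabolic spectra}

{\bf Couplings of finite variance.} If $J$ has a finite covariance matrix $H$, then $Q(q)=q^THq/2$ and $\vol\{Q\le1\}=(2\pi)^{D/2}/(\Gamma(D/2+1)\sqrt{\det H})$. The correlation diverges for $D=1,2$. For $D\ge3$ and $k\ge\lfloor D/2\rfloor$,
\[
\bar c(\tau)\sim\frac{\beta\asi\,(\beta\tau)^{1-D/2}}{(D-2)(2\pi)^{D/2}\sqrt{\det H}},
\]
with long memory exactly for $D=3,4$.

{\bf Long-range couplings.} Let $D=1$ and $J_n\sim b|n|^{-1-\gamma}$, with $b>0$ and $0<\gamma<1$. Then $|q|^{-\gamma}\sum_nJ_n(1-\cos nq)$ converges, as a Riemann sum, to $B=2b\int_0^\infty(1-\cos u)u^{-1-\gamma}du$. So $s=1/\gamma$ and $A=B^{-1/\gamma}/\pi$. For $k\ge\lfloor1/\gamma\rfloor$, the correlation decays as $\tau^{-(1-\gamma)/\gamma}$.

\section{The stochastic case}
\label{sec:goe}

\subsection{The critical Gaussian Orthogonal Ensemble}

Let $W$ be a real symmetric matrix with density proportional to $e^{-N\tr W^2}$, and let $u=N^{-1/2}(1,\dots,1)^T$. Consider the VAR model with
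\[
\alpha=W+\aal\,uu^T,\qquad0\le\aal<1/2 .
\]
This is the critical segment $\sigma_\alpha=1/2$, $\aal<\sigma_\alpha$ of~\cite{MBM}, where the power law is computed at $\aal=0$. If the noise variances are random, independent of $\alpha$ and of mean $\asi$, then~\eqref{eq:modes} is the average over them, by linearity.

In this section $x_1\le\dots\le x_N$ are the eigenvalues of $\id-W$. We use three classical facts~\cite{AGZ,TW}.
\begin{itemize}
\item Their joint density is $p\propto\prod_{a<b}(x_b-x_a)\,e^{-N\sum_a(1-x_a)^2}$.
\item Their empirical law converges in probability to $\rho(dx)=\frac2\pi\sqrt{x(2-x)}\,dx$ on $[0,2]$.
\item The variable $-2N^{2/3}x_1$ converges in law, and the limit has a continuous distribution function $F_1$ with $F_1(0)\approx0.83>1/2$.
\end{itemize}
For this $\rho$ one has $T=2$, $s=3/2$ and $A=4\sqrt2/(3\pi)$.

\subsection{Stability and relaxation}

\begin{corollary}
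Let $\asi$, $\phi$ and $h$ be as in the theorem, with $k=1$. Under the law conditioned on $\|\alpha\|<1$, for every $\tau>0$, $\bar c_N(\tau)$ converges in probability to a deterministic $\bar c(\tau)$, and
\[
\bar c(\tau)\sim\asi\sqrt{\frac{2\beta}{\pi\tau}}\qquad(\tau\to\infty).
\]
\end{corollary}

\begin{proof}
Part (b) of the theorem is a continuity statement in the pair $(\rho_N,T_N)$, so it carries over to convergence in probability. By interlacing, the rank-one term does not change the limit $\rho$. It is therefore enough to show that stability has probability bounded away from zero, and that $T_N\to2$ in probability on that event.

Put $t=N^{-1}\sum_ax_a^{-1}$ and $S=\sum_ax_a^{-2}$. Direct differentiation gives
\[
\frac1p\sum_a\frac{\partial}{\partial x_a}\Big(\frac p{x_a}\Big)
=-S-\sum_{a<b}\frac1{x_ax_b}+2N^2(t-1)
=-\frac12\Big[N^2(t-2)^2+S\Big].
\]
Let $\eta=N^{-5/6}$. Let $\chi$ equal $0$ below $\eta$ and $1$ above $2\eta$, and be linear in between. Multiply the identity by $p\,\chi(x_1)$ and integrate by parts. There are no boundary terms, since $p$ vanishes when two eigenvalues meet. We get
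\begin{equation}
\label{eq:square}
\E\Big[\chi(x_1)\Big((t-2)^2+\frac S{N^2}\Big)\Big]
=\frac2{N^2}\,\E\Big[\frac{\chi'(x_1)}{x_1}\Big]\le\frac2{(N\eta)^2}\longrightarrow0 .
\end{equation}
So $t\to2$ and $S/N^2\to0$ in probability on the event $\mathcal E=\{x_1\ge2\eta\}$.

Stability implies $x_1>0$, because $\alpha\succeq W$. Since $\eta\ll N^{-2/3}$ and $F_1$ is continuous, $\Prob(0<x_1<2\eta)\to0$. Thus stability implies $\mathcal E$, outside an event of vanishing probability. Since $-W$ has the same law as $W$,
\[
\liminf\Prob(\|W\|<1)\ge2F_1(0)-1>0 .
\]
For $\aal=0$ we have $T_N=t$, and the proof is complete.

For $\aal>0$, work on $\mathcal E$ and set $K=(\id-W)^{-1}$ and $Y=u^TKu$. Given the spectrum, $Y=\sum_av_a^2/x_a$ with $v$ uniform on the unit sphere. From $\E[v_a^2v_b^2]=(1+2\delta_{ab})/(N(N+2))$, its mean is $t$ and its variance is at most $2S/N^2$. So $Y\to2$ in probability on $\mathcal E$. Outside an event of vanishing probability we then have $\aal Y\le\aal+\frac12<1$. This makes $\id-\alpha=K^{-1}-\aal uu^T$ positive definite, and the Sherman--Morrison formula gives
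\[
0\le T_N-t=\frac{\aal\,u^TK^2u}{N(1-\aal Y)}\le\frac{\aal Y}{2N\eta\,(1-\aal Y)}\longrightarrow0 .
\]
The lowest eigenvalue of $\alpha$ is at least that of $W$. Hence $\Prob(\|\alpha\|<1)\ge\Prob(\|W\|<1)-o(1)$, which finishes the proof.
\end{proof}

{\bf Ensemble averages.} The conditional mean of $\bar c_N(\tau)$ is infinite for every $N$. Indeed, the Gaussian density is bounded below on the stable matrices, and $1/(1-\lambda_{\max})$ is not integrable over them. So $T_N$ has infinite conditional mean, and~\eqref{eq:lower} applies. On the other hand, $|\bar c_N(\tau)|\le CT_N$. The average therefore does converge to $\bar c(\tau)$ once we omit the samples with $T_N>3$, whose probability vanishes.

\section{Conclusions}
\label{sec:end}

The power laws of~\cite{MBM} for symmetric networks follow from one estimate, \eqref{eq:deriv}, which makes every slow mode exponential on its own time scale. The kernel enters the leading term only through its mean, while its higher moments determine the range of edge exponents to which the theorem applies. The network has to supply only the shape of its edge and the limit of $T_N$. That limit is a Riemann sum on a lattice, and it comes from the square in~\eqref{eq:square} for the GOE.

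\appendix

\section{Failure of the first-moment condition for $s\ge2$}
\label{app:counter}

Take any network of Section~\ref{sec:det} with $s\ge2$, for instance the nearest-neighbor lattice with $D\ge4$, and let $h=1$. Let $I$ be the indicator function of $[0,1]$. Set $t_0=0$ and
\[
\phi=\sum_{j\ge0}p_j\,I(\cdot-t_j),\qquad t_j=2^{j^3},\quad p_j=\frac1{j^2t_j}\quad(j\ge1),\qquad p_0=1-\sum_{j\ge1}p_j>0 .
\]
This is a probability density of mean $1/2+\pi^2/6<3$, and $(1+\tau)\phi(\tau)$ is bounded. We show that $t_j^{s-1}\bar c(t_j)\to\infty$. Thus~\eqref{eq:main} fails for $h=1$. It then fails for $h=0$ too, since binning preserves a power law.

Expand~\eqref{eq:modes} in geometric series at fixed $\aal<1$, and let $L\to\infty$ and then $\aal\uparrow1$. By monotone convergence,
\[
\bar c(\tau)=\asi\sum_{n,m\ge0}M_{n+m}\int(\phi^{*n}*I)(t+\tau)\,(\phi^{*m}*I)(t)\,dt,
\]
where $M_n=\int(1-x)^n\rho(dx)=(J^{*n})_0\ge0$. For even $n\ge2$ we have $M_n\ge(1-1/n)^n\rho([0,1/n])\ge\kappa n^{-s}$.

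Fix $j\ge2$. Let $\phi_j$ be the sum of the terms of $\phi$ with index below $j$, which has mass at least $1-2p_j$. Put $\psi_n=\phi_j^{*n}*I*I$. Then $\phi^{*(n+1)}*I\ge(n+1)p_j\psi_n(\cdot-t_j)$ and $\phi^{*(m+1)}*I\ge p_0\psi_m$, so
\[
\bar c(t_j)\ge\asi\,p_0p_j\sum_{n,m}(n+1)M_{n+m+2}\int\psi_n\psi_m .
\]
Let $r$ be a power of two with $2\le r\le1/(8p_j)$, and consider the $r/2$ even integers $n\in[r,2r)$. Each such $\psi_n$ has mass at least $1/2$ and first moment at most $3n+1\le6r$. It therefore has mass at least $1/4$ on $[0,24r]$. By Cauchy--Schwarz, $\int(\sum_n\psi_n)^2\ge(r/8)^2/(24r)$. So the pairs $(n,m)$ from this block contribute at least $\kappa p_jr^{2-s}$ to $\bar c(t_j)$.

For $s=2$ there are at least $j^3-4$ disjoint blocks, which gives $t_j\bar c(t_j)\ge\kappa(j^3-4)/j^2\to\infty$. For $s>2$, the block $r=2$ alone gives $t_j^{s-1}\bar c(t_j)\ge\kappa t_j^{s-2}/j^2\to\infty$.

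\section{Eigenvector averages at finite $N$}
\label{app:exact}

Reference~\cite{MBM} also expresses GOE observables through a generating function, using Weingarten calculus and the resummation of multiple series. One exchange of integrals gives the same formulas. The identity is a case of the duality of Dirichlet averages due to Dickey and Carlson~\cite{Dic,Car}, and we prove it by the standard beta--gamma argument.

{\bf The generating function.} Let $v$ be uniform on the unit sphere of $\mathbb R^N$, and write $\langle\zeta\rangle=\sum_a\zeta_av_a^2$. For $N>2p$ and vectors $\zeta^1,\dots,\zeta^p\in\mathbb C^N$ with $\re\zeta_a^l<1$,
\begin{align}
\F(\zeta^1,\dots,\zeta^p)&:=\E\prod_{l=1}^p\frac1{1-\langle\zeta^l\rangle}\nonumber\\
&=\frac{\Gamma(N/2)}{\Gamma(N/2-p)}\int\Big(1-\sum_l\theta_l\Big)^{N/2-p-1}\prod_a\Big(1-\sum_l\theta_l\zeta_a^l\Big)^{-1/2}d\theta .
\label{eq:gf}
\end{align}
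The integral runs over $\theta_l\ge0$, $\sum_l\theta_l\le1$, with principal square roots.

To prove this, let $\theta$ have the Dirichlet density that appears in~\eqref{eq:gf}, and let $\xi$ be a Gamma variable of shape $N/2$, with $\xi,\theta,v$ independent. The $\xi\theta_l$ are independent standard exponentials. The $\xi v_a^2$ are independent Gamma variables of shape $1/2$. Now average $\exp(\xi\sum_{l,a}\theta_l\zeta_a^lv_a^2)$. Averaging first over $(\xi,\theta)$ gives the first line, and averaging first over $(\xi,v)$ gives the second. Fubini's theorem applies because the real part of the double sum is bounded by a constant less than $1$.

The substitution $\theta_l=(1-t_{l-1})t_l\cdots t_p$, with $t_0=0$ and Jacobian $\prod_lt_l^{l-1}$, turns~\eqref{eq:gf} into the function $\F^{(p)}$ of~\cite{MBM}.

{\bf The observables.} Let $N>6$ and $\alpha=O\lambda O^T+\aal uu^T$, with $O$ Haar distributed and $\aal>0$. Fix the diagonal matrix $\lambda$ with $-1<\lambda_a<1-\aal$. Every $O$ then gives a stable matrix, so conditioning on stability preserves the Haar law that the derivation in~\cite{MBM} relies on. We claim the formulas only for such spectra.

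For $\hat\phi(\omega)\ne0$, put $z_a=\hat\phi/(1-\lambda_a\hat\phi)$, $Z=\operatorname{diag}(z_a)$ and $v=O^Tu$. Since $|\hat\phi|\le1$, the point $z_a$ lies in the disc with diameter $[-1/(1+\lambda_a),\,1/(1-\lambda_a)]$, so $\re(\aal z_a)<1$. The Sherman--Morrison formula gives
\[
\hat\phi\,O^T\hat\Psi O=Z+\frac{\aal\,Zvv^TZ}{1-\aal\langle z\rangle},
\qquad
\hat\phi\,O^T\hat\Psi u=\frac{Zv}{1-\aal\langle z\rangle}.
\]
With mean input $\bar\mu$, the mean intensity is $\bar\Lambda=\bar\mu\,u^T\hat\Psi(0)u$. By~\eqref{eq:spec}, $\sum_i\hat c_{ii}=\asi\sum_{ij}|\hat\Psi_{ij}|^2$ and $\sum_{ij}\hat c_{ij}=N\asi\,|\hat\Psi u|^2$. Substituting and averaging over $v$ gives
\begin{align*}
\E\,\bar\Lambda&=\frac{\bar\mu}{\aal}\big(\F(\aal z)-1\big)\Big|_{\omega=0},\\
\E\,\frac1N\sum_i\hat c_{ii}&=\frac{\asi}{N|\hat\phi|^2}\Big[\sum_a|z_a|^2+2\aal\re\partial_\epsilon\F(\aal z,\epsilon z|z|^2)+\frac{\aal^2}2\partial_\epsilon^2\F(\aal z^\star,\aal z,\epsilon|z|^2)\Big],\\
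\E\,\frac1{N^2}\sum_{ij}\hat c_{ij}&=\frac{\asi}{N|\hat\phi|^2}\,\partial_\epsilon\F(\aal z^\star,\aal z,\epsilon|z|^2).
\end{align*}
Here operations on $z$ are componentwise and derivatives are taken at $\epsilon=0$. These are the formulas of~\cite{MBM} for the mean intensity, autocorrelation and cross-correlation, before the average over eigenvalues.

\end{document}
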